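# Pareto-improving toll and subsidy schemes on multi-origin networks: sharp worst-case guarantees

Claude

*Autonomous unpublished manuscript*

This paper studies the link-based toll and subsidy scheme (TSS) on networks with fixed demands, identical travelers and strictly increasing convex travel times. Generalized link costs may be negative, but negative cycles are excluded. Xiao and Zhang (2014) proved that a network with one origin or one destination admits a system-optimal, revenue-neutral TSS under which all travelers gain the same percentage. We first show that these goals can be met on every network by adding refunds for at most κ origin-destination (OD) pairs. Here κ is the number of independent cycles in the graph formed by the OD pairs, less one if that graph has a directed cycle. For every OD pattern, this number is the smallest possible in the worst case. A TSS alone therefore always suffices for a pattern exactly when κ = 0. We then drop the refunds and let the TSS vary between days, with no trip ever costing more than K times its no-toll cost. On every network, two alternating TSSs break even and give all travelers the same percentage gain on average. For K > 1, their average total travel time is at most K/(K − 1) times the optimum. We determine the exact worst-case factor for polynomial travel times with nonnegative coefficients. It is 4K/(4K − 1) in the affine case.

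**Keywords:** *toll and subsidy; Pareto-improving; revenue-neutral; system-optimal; OD pattern; price of anarchy.*

## 1. Introduction

Since Pigou (1920) and Beckmann et al. (1956), it has been understood that marginal-cost tolls lead selfish travelers to the flow with the least total travel time. The saving can be substantial, and its worst-case size is measured by the price of anarchy (Roughgarden and Tardos, 2002; Roughgarden, 2003). Travelers, however, may pay more in tolls than they save in time. This has prompted a search for Pareto-improving schemes, which leave nobody worse off than in the absence of tolls.

One direction is to retain nonnegative tolls and give up full efficiency (Lawphongpanich and Yin, 2010). Another is to refund the revenue. Guo and Yang (2010) showed that any toll which lowers the system cost can be made Pareto-improving by refunds that depend on the OD pair and the user class. Jalota et al. (2021) chose such refunds to control wealth inequality as well. These results hold on all networks, but in general they require a separate payment for each OD pair, so the operator has to know where each trip begins and ends.

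Link subsidies return the money anonymously. Adler and Cetin (2001) studied them on two routes, Hearn and Ramana (1998) obtained zero-revenue optimal tolls on general networks, and Xiao et al. (2019) carried link charges and compensation over to tradable credits. The closest work to this paper is Xiao and Zhang (2014). Their Theorem 1 states that on a single-origin or single-destination network, some toll and subsidy scheme (TSS) is system-optimal, breaks even, and improves every traveler's disutility by the same percentage. For other networks they proposed a linear program, and they left open the trade-off between external subsidy and increases in OD disutility. A separate line of work treats a traveler differently on different days. Daganzo (1995) and Daganzo and Garcia (2000) used this idea to obtain Pareto improvements at a bottleneck.

Three questions arise from this literature. For which OD patterns does the theorem of Xiao and Zhang hold? When it fails, how many OD pairs need a refund? And if no refund is allowed, how much efficiency can link prices guarantee? We answer them in the setting of that theorem, with fixed demands, identical travelers and no negative cycles.

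Section 3 describes a family of system-optimal TSSs. Section 4 determines the worst-case number of refunded pairs for every OD pattern (Theorems 1 and 2). The number is zero precisely when the pattern has no cycle, or has a single cycle and that cycle is directed. Section 5 lets the TSS vary between days, measures gains and revenue on average, and limits the daily cost of a trip. It gives an efficiency guarantee for all networks (Theorem 3) that is tight for polynomials of each degree with nonnegative coefficients (Theorem 4). In particular, for these travel times a single Pareto-improving TSS that pays for itself has no better worst-case guarantee than the price of anarchy.

## 2. Definitions

Let $G=(N,A)$ be a finite directed network, possibly with parallel links. The set $W$ of OD pairs consists of ordered pairs of distinct nodes. Each $w\in W$ has a fixed demand $d_w>0$ and at least one path. Paths are simple and may pass through the ends of other trips. Each link time $t_e(x_e)$ is nonnegative, continuously differentiable, strictly increasing and convex. The total travel time of a feasible link flow $x$ is $T(x)=t(x)^Tx$. All travelers have value of time 1.

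A TSS is a vector $\rho\in\mathbb R^A$, whose negative entries are subsidies. It induces a unique equilibrium link flow $x$, namely the minimizer of the strictly convex function $\sum_e\int_0^{x_e}(t_e(s)+\rho_e)\,ds$ over the feasible flows. The generalized link costs are $\theta=t(x)+\rho$. As in Theorem 1 of Xiao and Zhang (2014), an entry of $\theta$ may be negative, but no directed cycle may have negative cost. The shortest-path distances $u(i,j)$ under $\theta$ therefore satisfy the triangle inequality. The disutility of $w=(i,j)$ is $\mu_w=u(i,j)$.

A bar marks the no-toll equilibrium (NTE) and a tilde marks the system optimum (SO). We write

$$\bar T=T(\bar x)=d^T\bar\mu,\qquad \tilde T=T(\tilde x),\qquad \alpha=\tilde T/\bar T\in(0,1].$$

The function $T$ is strictly convex. Hence $\tilde x$ is the only flow that uses shortest paths under its own marginal costs $t_e(x_e)+x_et_e'(x_e)$. We denote the marginal costs at $\tilde x$ by $\theta^m$ and the associated disutilities by $\mu^m$. Both $\bar\mu$ and $\mu^m$ are positive, because a link with positive flow has positive travel time.

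A TSS may be combined with a refund $r_w$ to every traveler of pair $w$. The refund does not depend on the route, so it does not affect the flow. The combined scheme is *Pareto-improving* (PI) if $\mu-r\le\bar\mu$. It is *self-sustainable* if its net revenue $\rho^Tx-d^Tr$ is nonnegative, and *revenue-neutral* if the net revenue is zero. Unless refunds are mentioned, $r=0$.

The *OD pattern* is the directed graph $H=(V,W)$ whose vertices are the trip ends and whose arcs are the OD pairs. Cycles and components of $H$ are taken without regard to direction, and two opposite arcs count as a cycle. A cycle is *directed* if all its arcs point the same way around it. If $H$ has $c$ components, it has $|W|-|V|+c$ independent cycles. We define

$$\kappa(H)=\begin{cases}|W|-|V|+c-1,&\text{if } H \text{ has a directed cycle},\\ |W|-|V|+c,&\text{otherwise}.\end{cases}\tag{1}$$

Thus $\kappa(H)=0$ if and only if $H$ is a forest, or has exactly one cycle and that cycle is directed. A single-origin or single-destination pattern is a star, so it has $\kappa=0$.

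## 3. A family of system-optimal TSSs

It is convenient to choose the generalized costs first and recover the tolls afterwards. The following standard observation allows this.

**Lemma 1.** *Let $x$ be a feasible link flow and let $\theta$ have no negative cycle. The TSS $\rho=\theta-t(x)$ induces $x$ if and only if some path decomposition of $x$ uses only shortest paths under $\theta$. In that case every decomposition meeting the demands does so, and*

$$\rho^Tx=d^T\mu-T(x).\tag{2}$$

**Proof.** The first assertion is the equilibrium condition. For any decomposition, $\theta^Tx$ is the flow-weighted sum of the path costs. So $\theta^Tx\ge d^T\mu$, with equality exactly when all used paths are shortest. Neither side depends on the decomposition, and equality gives (2). □

Two operations preserve shortest paths: scaling all costs and adding differences of node potentials. Both appear in Xiao and Zhang (2014), and potentials also underlie the toll sets of Hearn and Ramana (1998). We use the two together.

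**Lemma 2.** *For every $\lambda>0$ and $\pi\in\mathbb R^V$, there is an SO TSS with*

$$\mu_w=\lambda\mu^m_w+\pi_j-\pi_i\qquad\text{for all } w=(i,j)\in W.\tag{3}$$

**Proof.** Extend $\pi$ arbitrarily to $N$, and put $\theta_e=\lambda\theta^m_e+\pi_j-\pi_i$ for each link $e$ from $i$ to $j$. The potentials cancel around a cycle, so no cycle is negative. They add the same amount to all paths with the same ends, so $\theta$ and $\theta^m$ have the same shortest paths and (3) holds. By Lemma 1, $\theta-t(\tilde x)$ induces $\tilde x$. □

This family is small, and one may expect other TSSs to give stronger guarantees. The next section shows that in the worst case they do not.

## 4. The case of a fixed scheme

### 4.1 A TSS with few refunds

Our target is the net disutility $\alpha\bar\mu$, which shares the time saving among all travelers in equal percentages. Let

$$P=\{(\pi_j-\pi_i)_{(i,j)\in W}:\ \pi\in\mathbb R^V\}.$$

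A potential gives the zero vector exactly when it is constant on each component of $H$. Hence $\dim P=|V|-c$. Define

$$Z=\begin{cases}\mathbb R\mu^m+P,&\text{if } H \text{ has a directed cycle},\\ \mu^m+P,&\text{otherwise}.\end{cases}$$

In the first case $\mu^m\notin P$, because its entries have a positive sum around a directed cycle. In both cases, therefore, $Z$ is an affine space of dimension $|W|-\kappa(H)$. Consider the polyhedron

$$Q=\{\mu\in Z:\ \mu\ge\alpha\bar\mu\}.\tag{4}$$

This polyhedron is nonempty. In the first case it contains a large multiple of $\mu^m$. In the second case, we number $V$ in topological order and take $\pi_i$ to be a large multiple of $i$.

Since $Q$ is bounded below in every coordinate, it contains no line and has a vertex $\mu$. At a vertex, at least $\dim Z$ of the inequalities in (4) are binding. Consequently

$$r=\mu-\alpha\bar\mu$$

is nonnegative and has at most $\kappa(H)$ nonzero entries.

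The vertex has the form (3) with $\lambda>0$. In the second case $\lambda=1$. In the first case, summing the inequalities in (4) around a directed cycle gives $\lambda\sum\mu^m_w\ge\alpha\sum\bar\mu_w>0$. Lemma 2 therefore supplies an SO TSS with disutilities $\mu$. By (2), its net revenue after the refunds $r$ is

$$d^T\mu-\tilde T-d^Tr=\alpha\bar T-\tilde T=0.$$

This proves the following theorem.

**Theorem 1.** *On every network with OD pattern $H$, there is a TSS, combined with nonnegative refunds to at most $\kappa(H)$ OD pairs, such that:*

*i) every traveler's net disutility is $\alpha$ times its NTE value;*

*ii) the link flow is system-optimal;*

*iii) the net revenue is zero.*

For stars, this is Theorem 1 of Xiao and Zhang (2014). Refunds are also unnecessary for every other pattern with $\kappa=0$, however many origins and destinations it has.[^1] Once the NTE and the SO are known, the scheme is found by computing a vertex of (4), which involves only OD-level data.

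[^1]: The forest case is foreshadowed by the transportation problem in Theorem 2 of Xiao and Zhang (2014), which has a single feasible solution on a forest. We do not use that theorem, because the resulting existence test is not a necessary condition. Take the four links $(1,3),(1,4),(2,3),(2,4)$, each serving a unit demand between its ends, with NTE times $1,2,2,1$. The zero TSS is SO, PI and revenue-neutral, although the transportation value 4 is below $\tilde T=6$.

### 4.2 Ring networks

We now fix any pattern $H$ with $\kappa=\kappa(H)\ge1$ and show that Theorem 1 cannot be improved for it. Number the trip ends $1,\dots,n$, in topological order if $H$ has no directed cycle. Join them by the *ring links* $(1,2),\dots,(n-1,n),(n,1)$. Let $R_w$ be the path of pair $w$ along the ring, and let $\ell_w\in\{1,\dots,n-1\}$ be its number of links. Define the subspace

$$L=\Big\{\Big(\sum_{e\in R_w}\theta_e\Big)_{w\in W}:\ \theta \text{ is a real vector on the ring links}\Big\}.$$

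**Lemma 3.** *We have $\dim L\le|W|-\kappa$. Moreover, on any network with unit demands, the net disutilities of a PI and self-sustainable scheme satisfy*

$$\|\bar\mu-(\mu-r)\|_1\le\bar T-\tilde T.\tag{5}$$

**Proof.** Let $\pi_i$ be the cost along the ring from 1 to $i$, and let $\Lambda$ be the cost of the whole ring. The ring path from $i$ to $j$ costs $\pi_j-\pi_i$ if $i<j$, and $\pi_j-\pi_i+\Lambda$ if $i>j$. So $L$ lies in the span of $P$ and one further vector. That vector is zero when the numbering is topological, which gives the bound on the dimension.

For a PI scheme, the left side of (5) equals $\bar T-\sum_w(\mu_w-r_w)$. By (2), self-sustainability gives $\sum_w(\mu_w-r_w)\ge T(x)\ge\tilde T$. □

We use the ring in two constructions.

*A ring with a direct link for every pair.* For each $w$, add a direct link from its origin to its destination. Call $\ell_w$ the *span* of this link, and give each ring link span 1. The spans along any path of pair $w$ have a positive sum congruent to $\ell_w$ modulo $n$. Their sum is therefore at least $\ell_w$.

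Let $f(s)=s-s^2/(2n)$. On $[1,n-1]$, the function $f$ is increasing, $f(s)/s$ is strictly decreasing, and $s/2<f(s)<s$. Give direct link $w$ the length $f(\ell_w)$ and each ring link the length $1>f(1)$. Then each direct link is the unique shortest path between its ends. Indeed, another path of pair $w$ falls into one of three cases:

- It is a single ring link. Then $\ell_w=1$ and its length exceeds $f(1)$.
- It has several links, one of span at least $\ell_w$. That link alone has length at least $f(\ell_w)$.
- All its spans are below $\ell_w$. Each link then has length more than $f(\ell_w)/\ell_w$ times its span.

These finitely many inequalities are strict. So there is a nonempty open set $O\subset\mathbb R^W$ of direct-link lengths $v$ for which they still hold and for which $\ell_w/2<v_w<\ell_w$ for all $w$.

Let $U$ be the set of vectors that differ from a member of $L$ in fewer than $\kappa$ coordinates. By Lemma 3, $U$ is a finite union of proper subspaces of $\mathbb R^W$. We can thus fix $v\in O\setminus U$. Its distance $\Delta$ from $U$ in the 1-norm is positive.

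Give every pair unit demand, and let $n_e$ be the number of paths $R_w$ that contain ring link $e$. For small $\varepsilon>0$, set

$$t_e(x)=1-2\varepsilon n_e+x,\qquad t_w(x)=v_w+\frac{\ell_w-v_w}{1-2\varepsilon}\,(x-1)\tag{6}$$

on ring links and direct links, respectively. For small $\varepsilon$, these affine functions have positive coefficients. The NTE sends everybody along the direct links, so $\bar\mu=v$.

Now send $\varepsilon$ of each demand along $R_w$ and $1-\varepsilon$ along the direct link. By (6), the marginal cost of every link equals its span. All used paths are shortest under these costs, so this flow is the SO. It follows that $\bar T-\tilde T\to0$ as $\varepsilon\to0$. Choose $\varepsilon$ so that $\bar T-\tilde T<\Delta$.

By Lemma 1, every SO TSS makes every $R_w$ a shortest path, and hence has $\mu\in L$. If $r$ has fewer than $\kappa$ nonzero entries, then $\mu-r\in U$ and (5) fails. No such scheme is both PI and self-sustainable.

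*A ring with one direct link.* For $w_0\in W$, let $S(w_0)=\{w\in W: R_{w_0}\subseteq R_w\}$. Distinct pairs have distinct ring paths. When the pairs are sorted by $\ell_w$, the indicator vectors of these sets therefore form a triangular matrix with unit diagonal. They span $\mathbb R^W$, so one of them lies outside $L$. Fix such a $w_0$, write $S=S(w_0)$, and let $\chi\notin L$ be its indicator vector.

Add to the ring only the direct link of $w_0$, and again use unit demands. A simple path through this link consists of the link and two node-disjoint segments of the ring. So a pair $w$ can use it exactly when $w\in S$. Pairs in $S$ have two paths, and all other pairs have one.

Let $\bar x$ be the flow in which all pairs in $S$ use the direct link. Set

$$t_e(x)=1+\varepsilon(x-\bar x_e),\qquad t_{w_0}(x)=\ell_{w_0}-\tfrac14+\big(\tfrac14+\sqrt\varepsilon\big)\Big(\frac{x}{|S|}-1\Big).$$

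For small $\varepsilon$ the coefficients are positive. The flow $\bar x$ is the NTE, and $\bar\mu=\ell-\chi/4$. Since $\ell\in L$, the vector $\bar\mu$ has a positive 1-norm distance $\Delta'$ from $L$, and $\Delta'$ does not depend on $\varepsilon$.

Every feasible link flow arises from $\bar x$ by moving at most $|S|$ units from the direct link to $R_{w_0}$. At $\bar x$, these two routes have marginal costs $\ell_{w_0}+\sqrt\varepsilon$ and $\ell_{w_0}+\varepsilon\sum_{e\in R_{w_0}}\bar x_e$. The first is larger when $\varepsilon$ is small. By convexity of $T$, we then have

$$0<\bar T-\tilde T\le|S|\sqrt\varepsilon<\Delta'$$

for sufficiently small $\varepsilon$.

Suppose a TSS induces a flow other than $\bar x$. Some pair in $S$ then uses its ring path, so $R_{w_0}$ costs no more than the direct link. Every ring path is therefore shortest, $\mu\in L$, and (5) fails.

The two constructions prove the following theorem.

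**Theorem 2.** *For every OD pattern $H$ with $\kappa(H)\ge1$, there are two networks with pattern $H$, unit demands and affine travel times such that:*

*i) on the first, every SO, PI and self-sustainable scheme has $r_w\ne0$ for at least $\kappa(H)$ pairs, even if negative refunds are allowed;*

*ii) on the second, the NTE is not optimal, yet every PI and self-sustainable TSS without refunds induces the NTE flow.*

Together, Theorems 1 and 2 give the exact range of the single-origin result.

**Corollary 1.** *An SO, PI and revenue-neutral TSS exists on every network with OD pattern $H$ if and only if $H$ is a forest, or has exactly one cycle and that cycle is directed. For these patterns, all travelers can be given the same percentage gain.*

### 4.3 A numerical example

For the nine-node network in Section 5.3 of Xiao and Zhang (2014), the OD pairs are $(1,3),(1,4),(2,3),(2,4)$, with demands $10,20,30,40$. The reported values are

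$$\bar\mu=(24.85,\,23.70,\,24.16,\,25.03),\qquad \mu^m=(36.95,\,38.03,\,36.76,\,37.85),$$

and $\tilde T=2253.9$. From these rounded data, $\bar T=2448.5$ and $\alpha\approx0.9205$. The target is $\alpha\bar\mu\approx(22.875,\,21.816,\,22.240,\,23.041)$.

Here $\kappa=1$. Taking $\lambda=1$ and $\pi=(0,\,0.445,\,-14.075,\,-14.364)$ in (3) gives $\mu=(22.875,\,23.666,\,22.240,\,23.041)$. A refund of 1.85 to pair $(1,4)$ completes the scheme. Everybody gains 7.9%, and only one fifth of the travelers receive a refund. Under marginal-cost tolls, all of them would need one.

## 5. The case of an alternating scheme

### 5.1 Two alternating TSSs

For a dense OD pattern, $\kappa$ is close to $|W|$, and Theorem 2 shows that most pairs may need a refund. To remain anonymous on such networks, we borrow the idea of variation between days from Daganzo (1995). In our version, all travelers face the same link prices on a given day.

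A *schedule* is a finite list of TSSs $\rho^k$, applied on shares $q_k$ of the days, where $\sum_kq_k=1$. Demand is the same every day, and each day's flow is the equilibrium of that day's TSS. The disutilities, revenue and total travel time of a schedule are averages over days. The terms PI, self-sustainable and revenue-neutral refer to these averages.

A good average could conceal very expensive days. We therefore say that a schedule has *peak factor* $K\ge1$ if

$$\mu^k\le K\bar\mu\qquad\text{for every } k.\tag{7}$$

A single PI TSS is a schedule with peak factor 1.

Consider the two TSSs

$$\rho^1=(K-1)\,t(\bar x),\qquad \rho^2=-t(\tilde x),\tag{8}$$

applied on the shares

$$q=\frac{\alpha}{K-1+\alpha}\qquad\text{and}\qquad 1-q$$

of the days. By Lemma 1, the first induces $\bar x$, with generalized costs $Kt(\bar x)$ and disutilities $K\bar\mu$. The second induces $\tilde x$, with zero generalized costs and zero disutilities. Although all paths tie under the second TSS, its equilibrium link flow is unique because travel times are strictly increasing.

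The average revenue is $q(K-1)\bar T-(1-q)\tilde T=0$. The average disutility is $qK\bar\mu$, and

$$1-qK=\frac{(K-1)(1-\alpha)}{K-1+\alpha}\ge0.$$

The average total travel time is $q\bar T+(1-q)\tilde T=K\tilde T/(K-1+\alpha)$.

Say that a network has *degree $p$* if all its travel times are polynomials of degree at most $p$ with nonnegative coefficients. Roughgarden (2003) proved that every such network satisfies

$$\alpha\ge1-\beta_p,\qquad\text{where }\ \beta_p=p\,(p+1)^{-(p+1)/p}.\tag{9}$$

We have obtained the following theorem.

**Theorem 3.** *On every network and for every $K\ge1$, the schedule (8) has peak factor $K$, uses no refunds and keeps all generalized link costs nonnegative. Moreover:*

*i) every traveler's average disutility falls by the same fraction, $(K-1)(1-\alpha)/(K-1+\alpha)$;*

*ii) the average total travel time is $K/(K-1+\alpha)$ times the optimum, a factor that is below $K/(K-1)$ when $K>1$ and at most $K/(K-\beta_p)$ on networks of degree $p$;*

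*iii) the average revenue is zero.*

The efficiency loss tends to zero as $K$ grows, uniformly over all networks. In general it cannot be removed entirely. On the second network of Theorem 2, a schedule that is SO every day has its average disutility in $L$. It then violates (5), which holds for averages by the same proof.

### 5.2 The worst-case network

The schedule (8) gives up all efficiency on the days when it collects money. We now show that there are networks on which every schedule must do almost the same. The construction starts from Pigou's two-route example and adds OD pairs that contribute almost nothing to the total travel time. Their role is to prevent the operator from charging for the main trip once its second route is in use.

**Lemma 4.** *For every integer $p\ge1$, every $K\ge1$ and every $\varepsilon>0$, there is an acyclic network of degree $p$ with*

$$1\le\bar T\le1+\varepsilon,\qquad 1-\beta_p\le\tilde T\le1-\beta_p+\varepsilon,\tag{10}$$

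*on which every TSS with $\mu\le K\bar\mu$ satisfies $T(x)\ge1-\varepsilon$ or $d^T\mu\le\varepsilon$.*

**Proof.** Fix an integer $M>8/\varepsilon$ and put $\delta=2/M$. Let $\nu>0$ be small. The constants in $O(\nu)$ depend only on $p$, $K$ and $M$.

*The network.* The nodes are $g,h,o,a,a',b,b'$ and $y_i,z_i$ for $1\le i\le M$. The *roads* are $(a,a')$, $(b,b')$ and the $M$ links $(y_i,z_i)$. The remaining links are called *connectors*:

- $(g,a)$, $(a',h)$, $(g,b)$ and $(b',h)$, which complete two routes from $g$ to $h$;
- $(g,y_1)$, $(z_i,y_{i+1})$ for $i<M$, and $(z_M,h)$, which join the roads $(y_i,z_i)$ into a chain from $g$ to $h$;
- $(o,a)$ and $(o,b)$, together with $(a',y_i)$ and $(b',z_i)$ for all $i$.

The order $g,o,a,a',b,b',y_1,z_1,\dots,y_M,z_M,h$ is topological. We call the connectors $(o,b)$ and $(z_M,h)$ *narrow* and all other connectors *wide*. Table 1 lists the OD pairs.

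**Table 1: OD pairs of the worst-case network**

| OD pair | Demand | Designated path |
|---|---|---|
| $(g,h)$ | $1$ | $g,a,a',h$ |
| $(o,z_i)$, for $1\le i\le M$ | $\nu$ | $o,a,a',y_i,z_i$ |
| ends of a wide connector | $1/\nu$ | that connector |
| ends of a narrow connector | $\nu^4$ | that connector |

Let $\bar x$ be the link flow of the designated paths. The road times are

$$t_{aa'}(x)=\Big(\frac{x}{1+M\nu}\Big)^p,\qquad t_{bb'}(x)=1+2\delta+\nu x,\qquad t_{y_iz_i}(x)=\frac{\delta x}{\nu}.$$

Each connector has $t_e(x)=\nu^2x/\bar x_e$. In particular, a narrow connector has $t_e(x)=x/\nu^2$.

*The NTE and the SO.* At $\bar x$, the three kinds of roads take times $1$, $1+2\delta$ and $\delta$, and each connector takes $\nu^2$. The designated paths are then shortest for small $\nu$:

- For $(g,h)$, the designated path takes $1+2\nu^2$. Any other path contains $(b,b')$, or both $(a,a')$ and a chain road, or the whole chain. These take at least $1+2\delta$, $1+\delta$ and $2$, respectively.
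- For $(o,z_i)$, the designated path takes $1+\delta+3\nu^2$. Any other path contains $(b,b')$, or $(a,a')$ and two chain roads, and takes at least $1+2\delta$.
- Between the ends of a connector, any other path has at least two links, each taking at least $\nu^2$.

Thus $\bar x$ is the NTE, and

$$\sum_{w\ne(g,h)}d_w\bar\mu_w=O(\nu),\qquad 1\le\bar T\le1+O(\nu).\tag{11}$$

Move the share $s=1-(p+1)^{-1/p}$ of pair $(g,h)$ to the path $g,b,b',h$. Each connector and chain road still contributes $O(\nu)$ to $T$. Hence

$$\tilde T\le(1-s)^{p+1}+(1+2\delta)s+O(\nu)\le1-\beta_p+2\delta+O(\nu).$$

Since $2\delta<\varepsilon/2$, this bound, (9) and (11) give (10) for small $\nu$.

*Paths used by an efficient flow.* Take a TSS with $\mu\le K\bar\mu$ and $T(x)<1-\varepsilon$, and fix a path decomposition of $x$. For small $\nu$,

$$T(x)<\frac{(1-\nu)^{p+1}}{(1+M\nu)^p}<1.\tag{12}$$

A narrow connector contributes $x_e^2/\nu^2$ to $T(x)$, so it carries less than $\nu$. This has two consequences.

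First, every pair $(o,z_i)$ uses some path that avoids $(o,b)$. Such a path begins with $o,a,a'$ and ends with the road $(y_i,z_i)$.

Second, pair $(g,h)$ uses the path $g,b,b',h$. Its only other path avoiding $(z_M,h)$ is the designated one. If $g,b,b',h$ were unused, road $(a,a')$ would carry more than $1-\nu$, contrary to (12).

*The resulting disutilities.* Put $\eta=K\nu^2$. For a connector $e$, let $u_e$ be the shortest-path distance between its ends under $\theta$. These ends form an OD pair, so $u_e\le\eta$. Define

$$F=\sum_{e\text{ wide}}(\eta-u_e)\ge0.$$

Every path between the ends of a wide connector $e$ then costs at least $u_e\ge-F$.

The path $g,b,b',h$ is used and is therefore shortest. Comparing it with travel through $(a,a')$ gives

$$\theta_{bb'}-2F\le u(g,h)\le u(g,a)+\theta_{aa'}+u(a',h)\le\theta_{aa'}+2\eta.\tag{13}$$

The path of $(o,z_i)$ found above is also shortest. Its parts from $o$ to $a$ and from $a'$ to $y_i$ each cost at least $-F$. Comparing it with travel through $(b,b')$ gives

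$$\theta_{aa'}+\theta_{y_iz_i}-2F\le u(o,z_i)\le u(o,b)+\theta_{bb'}+u(b',z_i)\le\theta_{bb'}+2\eta.\tag{14}$$

Adding (13) and (14) yields $\theta_{y_iz_i}\le4(\eta+F)$ for every $i$. The triangle inequality along the chain now gives

$$u(g,h)\le(M+1)\eta+4M(\eta+F)\le(5M+1)(\eta+F).$$

Every other pair has $\mu_w\le K\bar\mu_w$. The pairs of the wide connectors fall short of this bound by a demand-weighted total of $F/\nu$. Therefore

$$d^T\mu\le(5M+1)(\eta+F)+K\sum_{w\ne(g,h)}d_w\bar\mu_w-\frac F\nu.$$

When $1/\nu\ge5M+1$, the coefficient of $F$ is nonpositive. By (11), $d^T\mu\le O(\nu)$, with a constant independent of the TSS. Choosing $\nu$ small enough gives $d^T\mu\le\varepsilon$. □

We apply the lemma to a self-sustainable schedule with peak factor $K$. Write $\beta=\beta_p$, let $\hat T$ be the average total travel time, and let $q$ be the share of days with $T(x)\ge1-\varepsilon$. By (10),

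$$\hat T\ge q(1-\varepsilon)+(1-q)(1-\beta)\ge1-\beta+q\beta-\varepsilon.\tag{15}$$

By (2), self-sustainability means that $\hat T$ is at most the average of $d^T\mu^k$. From (7) and Lemma 4,

$$\hat T\le qK(1+\varepsilon)+\varepsilon,\qquad\text{so that}\qquad q\ge\hat T/K-2\varepsilon.$$

Substituting in (15) gives $(1-\beta/K)\hat T\ge1-\beta-3\varepsilon$. For small $\varepsilon$, it follows that

$$\frac{\hat T}{\tilde T}\ge\frac{K}{K-\beta}\cdot\frac{1-\beta-3\varepsilon}{1-\beta+\varepsilon}.\tag{16}$$

Next consider a single TSS with $\mu\le K\bar\mu$ whose deficit $T(x)-d^T\mu$ is at most $(1-\zeta)\tilde T$, where $0<\zeta<1$. Then $d^T\mu\ge\zeta\tilde T\ge\zeta(1-\beta)$. If $\varepsilon<\zeta(1-\beta)$, Lemma 4 forces $T(x)\ge1-\varepsilon$, and hence

$$\frac{T(x)}{\tilde T}\ge\frac{1-\varepsilon}{1-\beta+\varepsilon}.\tag{17}$$

Taking $\varepsilon$ small in (16) and (17) proves our last theorem.

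**Theorem 4.** *For every integer $p\ge1$, every $K\ge1$ and every $\zeta\in(0,1)$, there is an acyclic network of degree $p$ on which:*

*i) every self-sustainable schedule with peak factor $K$, using any number of TSSs, has average total travel time at least*

$$\Big(\frac{K}{K-\beta_p}-\zeta\Big)\tilde T;$$

*ii) every single TSS with $\mu\le K\bar\mu$ that needs an external subsidy of at most $(1-\zeta)\tilde T$ has total travel time at least*

$$\Big(\frac{1}{1-\beta_p}-\zeta\Big)\tilde T.$$

Part i) matches Theorem 3, even though it does not require the schedule to be PI. Since $\beta_p\to1$ as $p\to\infty$, the general bound $K/(K-1)$ is also tight.

Part ii) settles the worst case of the trade-off raised in the conclusions of Xiao and Zhang (2014). The planner may tolerate any fixed multiple of the NTE disutilities and also receive any fixed fraction, below one, of $\tilde T$ as a subsidy. A single TSS still guarantees nothing better than the price of anarchy $1/(1-\beta_p)$. These networks have many OD pairs and very unequal demands, so the theorem does not describe typical performance.

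### 5.3 A numerical example

Table 2 evaluates the factor given by Theorems 3 and 4. Its first row is the price of anarchy.

**Table 2: Worst-case ratio to the optimum for the best PI and revenue-neutral schedule**

| Peak factor $K$ | Affine times | Degree 4 | All convex times of Section 2 |
|---|---|---|---|
| 1 | 1.333 | 2.151 | unbounded |
| 2 | 1.143 | 1.365 | 2 |
| 5 | 1.053 | 1.120 | 1.25 |

On the nine-node network of Section 4.3 with $K=2$, the schedule (8) collects tolls on 47.9% of the days. Its average total travel time is 2347.2, and every traveler gains 4.1% without any OD information being collected.

## 6. Conclusions

This paper extends the single-origin theorem of Xiao and Zhang (2014) to arbitrary networks with fixed demands and identical travelers. There are two main findings. First, system optimality, revenue neutrality and equal percentage gains can always be achieved with refunds to at most $\kappa(H)$ OD pairs, and no smaller number suffices for all networks with pattern $H$. Second, without refunds, two alternating TSSs achieve revenue neutrality and equal gains on average. For a given peak factor, no self-sustainable schedule has a better worst-case efficiency, either for polynomials of a given degree with nonnegative coefficients or for convex travel times in general.

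Three problems remain open.

1. *Fixed road networks.* Corollary 1 classifies OD patterns over all road networks. A particular road layout may admit the same guarantee for more patterns.

2. *Few origins.* The number of origins in Lemma 4 grows as $\varepsilon$ decreases. With a bounded number of origins, the best worst-case factor may be smaller than $K/(K-\beta_p)$.

3. *Flexible and heterogeneous travelers.* The schedule (8) compensates all travel time on some days. It relies on trips being fixed in number and date, and on a common value of time. Elastic demand or several user classes would call for a different design.
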